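# Optimal Regret for Differentially Private Online Convex Optimization with Heavy Tails and Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of differential privacy (DP) in online convex optimization when the data can respond to the published models. Let $\tau=d/\varepsilon$ under pure DP and $\tau=\min\{d,\sqrt{d\log(1/\delta)}\}/\varepsilon$ under approximate DP. If each loss may depend on the current model, the minimax regret over $T\ge\tau$ rounds is $\Theta(\sqrt{\tau T})$. Privacy therefore multiplies the regret at every horizon, whereas earlier lower bounds were additive. The same rate holds when gradients have only a bounded $k$-th moment with $k>2$, and up to one logarithm for $k=2$. For $1<k<2$ the rate is $\Theta(\tau^{1-1/k}T^{1/k})$. A linear-time first-order algorithm attains these bounds. If the losses are linear and depend only on earlier models, a new exponent appears: the minimax regret is $\widetilde\Theta(\min\{\sqrt{\tau T},\sqrt T+\tau T^{1/4}\})$. We also settle private prediction from experts against adaptive adversaries, up to logarithms, under both privacy notions.

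## 1 Introduction

In *online convex optimization* (OCO), a learner repeatedly publishes a model $w_t$ from a convex set $\mathcal W\subset\mathbb R^d$ of diameter $D$. It then receives a record $z_t$ and pays a convex loss $f(w_t,z_t)$. Its performance is measured by the expected regret

$$
\mathrm{Reg}_T:=\mathbb E\Big[\sum_{t=1}^T f(w_t,z_t)-\min_{u\in\mathcal W}\sum_{t=1}^T f(u,z_t)\Big].
$$

When records belong to individuals, the whole sequence of models should be differentially private [DMNS06].

The offline version of this problem, with $n$ i.i.d. records, is well understood even for heavy-tailed gradients. Lowy [Low26a] showed that if the sample Lipschitz constants have $k$-th moment at most $G_k^k$, with $k\ge2$, then the optimal excess risk under pure $\varepsilon$-DP is of order

$$
G_kD\Big(\frac d{n\varepsilon}\Big)^{1-1/k}+\frac{G_2D}{\sqrt n}.\tag{1}
$$

A deployed model, however, influences the data it later receives. Online learning captures this with an *adaptive adversary*, which has two standard forms:

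- A **reactive** adversary chooses $z_t$ after seeing $w_1,\dots,w_t$. Online gradient descent is usually analyzed in this model.
- A **simultaneous** adversary sees only $w_1,\dots,w_{t-1}$. This is the usual model for randomized learners.

Throughout, $0<\varepsilon\le1$, $0\le\delta\le(\varepsilon/2d)^2$, $T\ge2$, and

$$
\tau=\tau(d):=\frac{\min\{d,\sqrt{d\log(1/\delta)}\}}{\varepsilon}\ \ge 1 .
$$

**The adaptive gap.** For bounded gradients, tree aggregation gives regret $\widetilde O(\sqrt{dT}/\varepsilon)$ under pure DP [TS13] and $\widetilde O(d^{1/4}\sqrt{T/\varepsilon})$ under approximate DP [KMS+21]. In both bounds, privacy multiplies the non-private $\sqrt T$. The lower bound inherited from the offline problem is only $\Omega(\sqrt T+\tau)$. When the losses are fixed in advance, an additive cost is achievable in many cases [AS17, AKST23, AKLT24, Few26]. To our knowledge, it has been open which behavior is correct for adaptive data.

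> **Question 1.** What is the minimax regret of private OCO against a reactive adversary, and how does it depend on the gradient tails?

**Contribution 1: Optimal regret for heavy-tailed private OCO.** For $T\ge\tau$ and every $k>1$, the minimax regret is

$$
\Theta_k\Big(G_kD\,T\,(\tau/T)^{\min\{1/2,\;1-1/k\}}\Big),\tag{2}
$$

except that our upper bound loses a factor $\log(2T/\tau)$ at $k=2$. The lower bound holds for all algorithms, in every dimension, and already for linear losses. In particular, the regret of DP-FTRL [KMS+21] is optimal up to logarithms. At $k=2$, the average regret matches the offline rate (1) up to a logarithm. The improvement that (1) offers for $k>2$ disappears when the data can react.

> **Question 2.** How much can the learner gain if the adversary does not see the current model?

**Contribution 2: A fourth-root law.** For $T\le\tau^2$ the learner gains nothing, since $\Omega(\sqrt{\tau T})$ remains a lower bound. For larger $T$ and linear losses, we give a new algorithm with regret $\widetilde O(\sqrt T+\tau T^{1/4})$ and a matching lower bound. Privacy thus becomes free at $T\approx\tau^4$, compared with $T\approx\tau^2$ for linear losses fixed in advance.

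**Contribution 3: Optimal private prediction from experts.** With $d\le T$ experts, the fourth-root term becomes $\tau(T/d)^{1/4}$. This is $d^{3/4}T^{1/4}/\varepsilon$ under pure DP and about $(dT)^{1/4}/\varepsilon$ under approximate DP. Asi et al. [AFKT23] identified regimes in which adaptivity forces linear regret. We determine the rate for all $d$, $T$ and $\varepsilon\le1$.

*Table 1. Minimax regret for $T\ge\tau$, at unit scale.*

| Losses | Adversary | Rate | Gap between our bounds |
|---|---|---|---|
| convex, $k>2$ | reactive | $\sqrt{\tau T}$ | $O_k(1)$ |
| convex, $k=2$ | reactive | $\sqrt{\tau T}$ | $O(\log(2T/\tau))$ |
| convex, $1<k<2$ | either | $\tau^{1-1/k}T^{1/k}$ | $O_k(1)$ |
| linear, bounded | simultaneous | $\min\{\sqrt{\tau T},\sqrt T+\tau T^{1/4}\}$ | $O(\sqrt{1+\log(T)/d})$ |
| $d\le T$ experts | simultaneous | $\min\{\sqrt{\tau T},\sqrt T+\tau(T/d)^{1/4}\}$ | polylogarithmic |

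### 1.1 Challenges and Techniques

**Challenge 1: Large gradients need long delays.** With one clipping threshold and one batch size, the usual analysis gives regret $\tau^{1/3}T^{2/3}$ at $k=2$. We instead sort gradients into bands by norm. Bands of larger gradients need more noise, so we release them less often.

**Challenge 2: The adversary can exploit unequal delays.** While a large gradient awaits release, the adversary can move the model with small gradients. We counter this by anchoring the model to its own recent average at every time scale. Movement then contributes negative regret, which pays for the delay.

**Challenge 3: Predictable noise is costly.** Tree aggregation reuses noise, which an adaptive adversary can learn. Against a simultaneous adversary we combine fresh white noise with a slow random walk. Under pure DP, ordinary composition charges too much for the white noise. We construct a sequence that is nearly white in total variation, yet has a bounded likelihood ratio under step-shaped shifts.

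**Lower bound techniques.** Our adversary adds two streams of losses. The first is a random signal that persists for about $\tau$ records. A private learner can correlate with this signal only by also moving a great deal in useless directions. The second stream is a *trader* that profits from movement. The trader reads only the published models, so it does not weaken the privacy constraint on the signal.

### 1.2 Preliminaries

Norms are Euclidean unless marked, and $\Pi_{\mathcal W}$ is the projection onto $\mathcal W$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ in our bounds hides powers of $\log(dT)$. Adversaries may be randomized. They do not see the learner's coins.

**Assumption 1.1.** The set $\mathcal W$ is compact and convex with diameter at most $D$, and each $f(\cdot,z)$ is convex. An oracle returns $g_t\in\partial f(w_t,z_t)$. For known $k>1$ and $G_k$,

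$$
\mathbb E\big[\|g_t\|^k\,\big|\,w_{\le t},z_{<t}\big]\le G_k^k\qquad\text{for all }t.\tag{3}
$$

Two laws $P,Q$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(S)\le e^\varepsilon Q(S)+\delta$ for all events $S$, and likewise with $P,Q$ exchanged.

**Definition 1.2 (Privacy on adaptive streams).** A *strategy* is a sequence of maps $\pi_t$ that produces records $z_t=\pi_t(w_{\le t})$. A learner is $(\varepsilon,\delta)$-DP if any two strategies that differ in one map induce $(\varepsilon,\delta)$-indistinguishable laws of $(w_1,\dots,w_T)$.

This is the definition of [JRSS23] with the challenge round fixed in advance. Fixing the round only strengthens our lower bounds. For $\delta=0$, it is equivalent to ordinary DP on fixed sequences [DMR+22]. Privacy must hold whether or not (3) does.

We call $\log(1/\delta)\ge d$ the *pure regime*, where our algorithms are $\varepsilon$-DP. The remaining case is the *Gaussian regime*. There we use the following composition fact.

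**Fact 1.3** ([BS16]). Suppose each of $L$ adaptive releases is either $\varepsilon_0$-DP or a Gaussian mechanism whose sensitivity is at most $\varepsilon_0$ standard deviations. If $\varepsilon_0\sqrt{L\log(1/\delta)}\le c\varepsilon$ for a small absolute constant $c$, then together they are $(\varepsilon/3,\delta/3)$-DP.

## 2 Algorithmic Building Blocks

The lemmas of this section are proved in Appendix B.

### 2.1 Releasing S of Gradients

**Lemma 2.1.** There are centered random vectors $\zeta,\zeta^\infty\in\mathbb R^d$ with the following properties.

1. If $\|x-x'\|\le2$, then $x+\zeta$ and $x'+\zeta$ are $(\varepsilon/3,\delta/3)$-indistinguishable. Also $\mathbb E\|\zeta\|^2\lesssim\tau^2$.
2. If $\|x-x'\|_\infty\le2$, the same indistinguishability holds for $\zeta^\infty$. A sum $\Sigma$ of $N$ independent copies satisfies $\mathbb E\|\Sigma\|_\infty^2\lesssim N\tau^2\log^2(2d)$.

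In the pure regime, both indistinguishability claims hold with $\delta=0$.

### 2.2 Turning Movement into Negative Regret

Split $w_1,\dots,w_{NL}\in\mathcal W$ into consecutive blocks $B_1,\dots,B_N$ of length $L$. Let $\bar w_b$ be the average over $B_b$, and let $\bar w_0\in\mathcal W$ be arbitrary. Define the *movement*

$$
V_b:=\frac1L\sum_{t\in B_b}\|w_t-\bar w_{b-1}\|^2\ \ge\ \|\bar w_b-\bar w_{b-1}\|^2 .
$$

**Lemma 2.2 (Anchoring).** For every $u\in\mathcal W$,

$$
\sum_{b=1}^N\frac1L\sum_{t\in B_b}\langle w_t-\bar w_{b-1},\,w_t-u\rangle\ \ge\ \frac12\sum_{b=1}^NV_b-\frac{D^2}2 .
$$

### 2.3 Nearly White Noise under Pure DP

**Lemma 2.3.** Let $L$ be a power of two, $q\ge1$ an integer, and $\rho\ge4$. There is a random sequence $\xi_1,\dots,\xi_L\in\mathbb R^q$ such that:

1. its law is within total variation distance $Le^{-q\rho^2/8}$ of i.i.d. $\mathcal N(0,I_q/q)$ vectors;
2. adding the same vector $\Delta$ to all entries of any suffix changes its log-density by at most $3q\rho\sqrt L\,\|\Delta\|$.

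Independent Laplace noise would give $L$ in place of $\sqrt L$ in part 2.

### 2.4 Regret with Periodically Injected Noise

Consider linear losses $\langle g_t,w\rangle$, and split time into $N$ windows. At the end of window $b$, draw a fresh centered noise vector $\zeta_b$. Let $\theta_t$ be the sum of $g_1,\dots,g_{t-1}$ and of all noise vectors drawn before round $t$.

**Lemma 2.4.** Let $\|\cdot\|_*$ be a norm with $\langle\Delta,u\rangle\le\|\Delta\|_*$ for all $u\in\mathcal W$. Suppose that, for all $\theta,\Delta$ and all $u\in\mathcal W$,

$$
\Phi(\theta+\Delta)\ge\Phi(\theta)+\langle\nabla\Phi(\theta),\Delta\rangle-\frac{\|\Delta\|_*^2}{2\sigma},
\qquad
\Phi(\theta)-\Phi(0)\le\langle\theta,u\rangle+K\sigma .
$$

If $\mathbb E\langle g_t,w_t\rangle=\mathbb E\langle g_t,\nabla\Phi(\theta_t)\rangle$ for every $t$, then

$$
\mathrm{Reg}_T\le K\sigma+\frac{\sum_t\mathbb E\|g_t\|_*^2+\sum_b\mathbb E\|\zeta_b\|_*^2}{2\sigma}+\mathbb E\Big\|\sum_b\zeta_b\Big\|_* .
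$$

## 3 Optimal Private Heavy-Tailed OCO

Any fixed model has regret at most $G_kDT$, so assume $T\ge\tau$. By appending zero losses, we may take $T$ to be a power of two. Let $L_0$ be the least power of two that is at least $\tau$, and let $J=\log_2(T/L_0)$. For $j=0,\dots,J$, put

$$
L_j=2^jL_0,\qquad C_j=2^{j/k}G_k,\qquad \beta_j=\frac{\tau C_j}{D}\sqrt{T/L_j}.
$$

Band $0$ consists of the gradients with $\|g\|\le C_0$. Band $j\ge1$ consists of those with $C_{j-1}<\|g\|\le C_j$.

> **Algorithm 1: Anchored-Multiscale-Descent**
>
> For all $j$, set $Y_j=0$ and $m_j=\bar w_0$, a fixed point of $\mathcal W$. For $t=1,\dots,T$:
>
> 1. Publish
> $$w_t=\Pi_{\mathcal W}\left(\frac{\sum_j(\beta_jm_j-Y_j)/L_j}{\sum_j\beta_j/L_j}\right).$$
> 2. Obtain $g_t$ and assign it to its band. Discard it if $\|g_t\|>C_J$.
> 3. For each $j$ such that $L_j$ divides $t$, consider the last $L_j$ rounds. Set $m_j$ to the average of their models. Set $Y_j$ to the sum of their band-$j$ gradients plus a fresh copy of $C_j\zeta$.

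**Theorem 3.1 (Main theorem).** Algorithm 1 is $(\varepsilon,\delta)$-DP. Under Assumption 1.1, against every reactive adversary,

$$
\mathrm{Reg}_T\lesssim G_kD\sqrt{\tau T}\,\sum_{j=0}^J2^{j(1/k-1/2)} .
$$

The algorithm uses $T$ subgradient queries, $O(T/\tau)$ projections and noise draws, and $O(dT)$ further arithmetic operations.

The sum is $O_k(1)$ for $k>2$, equals $J+1$ for $k=2$, and is $O_k((T/\tau)^{1/k-1/2})$ for $k<2$. This gives the upper bound in (2).

**Proof overview.** Line 1 minimizes a sum of $J+1$ proximal objectives, one per band. By Lemma 2.2, band $j$ contributes the negative term $-\frac{\beta_j}2\sum_bV_b$. Its delay and its noise each cost about $\tau C_j\sqrt{V_b}$ per block, however the other bands move the model. The negative term absorbs both costs. Appendix C.1 gives the details.

### 3.1 Linear Losses against a Simultaneous Adversary

Now let the losses be linear with $\|g_t\|\le G$. Rescale so that $G=D=1$ and $0\in\mathcal W$, and pad $T$ to a power of four. Let $\Lambda=1$ in the Gaussian regime and $\Lambda=\sqrt{1+\log(T)/d}$ in the pure regime.

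> **Algorithm 2: Two-Noise-Leader**
>
> Use $N=\sqrt T$ windows of length $L=\sqrt T$. Set $\sigma=\sqrt T+C\Lambda\tau T^{1/4}$ for a large absolute constant $C$.
>
> 1. For each window, draw a fresh sequence $(\xi_t)$. In the Gaussian regime it is i.i.d. $\mathcal N(0,I_d/d)$. In the pure regime it comes from Lemma 2.3 with $q=d$ and $\rho=4\Lambda$.
> 2. Form $\theta_t$ as in Section 2.4, using copies of $\zeta$.
> 3. Publish $w_t=\Pi_{\mathcal W}(-\theta_t/\sigma-\xi_t)$.

The noise $\xi_t$ protects a record during its own window. The noise $\zeta_b$ protects it afterwards.

**Theorem 3.2.** Algorithm 2 is $(\varepsilon,\delta)$-DP. Against every simultaneous adversary,

$$
\mathrm{Reg}_T\lesssim GD\big(\sqrt T+\Lambda\tau T^{1/4}\big).
$$

### 3.2 Prediction from Experts

Here $\mathcal W$ is the probability simplex with $d\ge2$, and the losses are $\langle g_t,w\rangle$ with $g_t\in[-1,1]^d$. Write $d'=\min\{d,T\}$ and $\tau'=\tau(d')$, and define

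$$
\mathcal R:=\min\Big\{T,\ \sqrt{\tau'T},\ \sqrt T+\tau'(T/d')^{1/4}\Big\}.
$$

**Theorem 3.3.** There is an $(\varepsilon,\delta)$-DP learner that picks one expert per round and has regret $\widetilde O(\mathcal R)$ against every simultaneous adversary.

The learner samples from exponential weights on $\theta_t$. The randomness of the sample takes over the role of $\xi_t$.

## 4 Lower Bounds

**Theorem 4.1.** There is an absolute constant $c>0$ such that every $(\varepsilon,\delta)$-DP learner satisfies the following. In (a) and (b), $\mathcal W$ is a Euclidean ball of diameter $D$ and the losses are linear.

**(a)** For every $k>1$, some reactive adversary obeying (3) forces

$$
\mathrm{Reg}_T\ge c\,G_kD\,T\min\big\{1,(\tau/T)^{\min\{1/2,\,1-1/k\}}\big\}.
$$

For $k\ge2$, its gradients are bounded by $G_k$. For $k<2$, its losses do not depend on the models.

**(b)** Some simultaneous adversary with $\|g_t\|\le G$ forces

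$$
\mathrm{Reg}_T\ge c\,GD\min\big\{T,\sqrt{\tau T},\sqrt T+\tau T^{1/4}\big\}.
$$

**(c)** For experts, some simultaneous adversary forces $\mathrm{Reg}_T\ge c\,\mathcal R$, even if the learner may play mixtures.

We describe the adversary in coordinates where $g_t\in[-1,1]^d$, the play is $x_t\in\mathbb R^d$, and the regret against $u$ is $\frac1d\sum_t\langle g_t,x_t-u\rangle$. On the unit ball, $x_t=\sqrt d\,w_t$ and the actual loss vector is $g_t/\sqrt d$. For experts, $x_t=d\,w_t-\mathbf 1$.

Fix $a\in(0,1]$, $\kappa>0$, and $N$ blocks of length $L$ with $NL\le T$. Leftover rounds have zero loss.

**The signal.** Let $\lambda=\min\{d,\log(1/\delta)\}$ and $m=\lceil\sqrt{d/\lambda}\,\rceil$. Independently for each block, draw $\mu$ uniformly from $[-1,1]^d$. Given $\mu$, draw $v_1,\dots,v_m\in\{\pm1\}^d$ with independent entries and mean $\mu$. Let $\bar v$ be their average. Each round of the block gets an independent label $I_t$, which equals each $j\in[m]$ with probability $a/m$ and is $0$ otherwise. Set $s_t=v_{I_t}$, with $v_0=0$.

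**The trader.** The reactive adversary uses the forecast $q_t=x_t$. The simultaneous adversary uses $q_t=\mathbb E[x_t\mid w_{<t}]$, which is a fixed function of $w_{<t}$ defined recursively in $t$. Starting from $r_1=0$, set in block $b$

$$
h_t=\Pi_{[-1,1]^d}\big(\kappa(q_t-r_b)\big),\qquad
r_{b+1}=r_b+\frac1{\kappa L}\sum_{t\in B_b}h_t,\qquad
g_t=\frac{s_t+h_t}2 .
$$

Privacy enters only through the next lemma.

**Lemma 4.2 (The signal stays hidden).** For each $\gamma\in(0,1)$ there is $c_\gamma\in(0,1)$ with the following property. Suppose that $aL\le c_\gamma\tau$ and that each record is a fixed function of $(t,s_t,w_{\le t})$. Then, in every block, every bounded $\mathbb R^d$-valued function $U$ of $(w_1,\dots,w_T)$ satisfies

$$
|\mathbb E\langle\bar v,U\rangle|\le\gamma\sqrt{d\,\mathbb E\|U\|^2}.
$$

**Proposition 4.3.** Let $\gamma=1/36$, $n=aL\le c_\gamma\tau$, and $\kappa=\gamma n\sqrt N/L$. Suppose that $\mathbb E\|x_t-q_t\|^2\le\nu^2d$ for all $t$, and that $L\ge\nu^2N$. Then $\mathrm{Reg}_T\ge n\sqrt N/36$, both on the unit ball and for experts.

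The three rates correspond to three forecast errors. We have $\nu=0$ for a reactive adversary. For a simultaneous one, we have $\nu=1$ on the ball and $\nu=\sqrt d$ for experts. Appendix D contains the proofs.

## 5 Conclusion

Against a reactive adversary, privacy costs as much as delaying all feedback by $\tau$ rounds. Heavy tails add only a constant factor as long as some moment above the second is bounded. Hiding the current model reduces the cost for linear losses to an additive term, which must still grow like $T^{1/4}$.

We leave three questions open:

1. Is the logarithm at $k=2$ necessary?
2. For general convex losses, a simultaneous adversary and $T\gg\tau^2$, where does the regret lie between $\sqrt T+\tau T^{1/4}$ and $\sqrt{\tau T}$?
3. Our guarantees hold in expectation. What is the optimal dependence on the confidence level?

# Appendix

## A Additional Discussion of Related Work

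**Heavy-tailed private optimization.** The optimal rates in [ALT24, Low26a, Low26b] concern i.i.d. data and use localization. The pure-DP algorithm of [Low26a] repeatedly optimizes a Lipschitz extension of the empirical loss. Algorithm 1 uses only one subgradient per record. Splitting a heavy-tailed quantity into geometric ranges is a familiar device; see [Fel17].

**Losses fixed in advance.** The additive bounds of [AS17] for linear losses, and of [AKST23, Few26] in fixed dimension, concern oblivious sequences. Theorem 4.1 shows that bounds of the form $\widetilde O(\sqrt T+\mathrm{poly}(d)/\varepsilon)$ cannot hold against either adaptive adversary, even for $d=1$.

**Exploiting privacy noise.** Traders can profit from the noise of a private market maker [CPV16, FW18]. The adversary of [AFKT23] punishes experts that were just played. Our trader is in the same spirit. Our additions are the moving reference point $r_b$ and its combination with a hidden signal, which give tight rates against arbitrary learners.

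**Other tools.** Block-constant losses come from lower bounds for delayed feedback [WO02]. Lemma 4.2 uses fingerprinting [BUV14, DSS+15] together with the replication idea of [SU16]. Lemma 2.4 is a standard potential argument for perturbed leaders [KV05]. Noise in the Haar basis appears in [XWG10]; Lemma 2.3 changes the coefficient law to make that noise nearly white.

## B Deferred Proofs for Section 2

**Proof of Lemma 2.1.** In the pure regime, give $\zeta$ a density proportional to $e^{-\varepsilon\|\zeta\|/6}$. Then $\mathbb E\|\zeta\|^2=36d(d+1)/\varepsilon^2$. Give $\zeta^\infty$ independent Laplace coordinates of scale $6d/\varepsilon$. Indistinguishability follows from the triangle inequality.

In the Gaussian regime, use independent Gaussian coordinates with standard deviations $C\sqrt{\log(1/\delta)}/\varepsilon$ for $\zeta$ and $C\tau$ for $\zeta^\infty$, and apply Fact 1.3.

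In both regimes, each coordinate of $\Sigma$ is subexponential at scale $O(\tau\sqrt N)$. A union bound gives the last claim. ∎

**Proof of Lemma 2.2.** We have

$$
2\langle w_t-\bar w_{b-1},w_t-u\rangle=\|w_t-\bar w_{b-1}\|^2+\|w_t-u\|^2-\|\bar w_{b-1}-u\|^2 .
$$

By convexity, the average of the right side over $B_b$ is at least $V_b+\|\bar w_b-u\|^2-\|\bar w_{b-1}-u\|^2$. Sum over $b$. ∎

**Proof of Lemma 2.3.** Let $\psi(r)=r^2/2$ for $r\le\rho$ and $\psi(r)=\rho r-\rho^2/2$ for $r>\rho$. Draw $L$ independent vectors with density proportional to $e^{-q\psi(\|x\|)}$. Let $\xi$ be the sequence that has these vectors as its coefficients in the orthonormal Haar basis of $\mathbb R^L$.

*Part 1.* The function $e^{-q\psi(\|x\|)}$ dominates $e^{-q\|x\|^2/2}$, and the two agree on $\|x\|\le\rho$. For $r\ge\rho\ge4$ we have $\psi(r)\ge\rho r/2\ge\rho^2/4+r$. Let $\omega$ be the volume of the unit ball in $\mathbb R^q$. The total variation distance between one coefficient and $\mathcal N(0,I_q/q)$ is at most

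$$
\frac{\int_{\|x\|>\rho}e^{-q\psi(\|x\|)}\,dx}{\int e^{-q\|x\|^2/2}\,dx}
\le\frac{e^{-q\rho^2/4}\,\omega\,q!/q^q}{\omega\,e^{-q/2}}\le e^{-q\rho^2/8}.
$$

Sum over the coefficients, and use the rotation invariance of the Gaussian.

*Part 2.* Expand the indicator of a suffix in the Haar basis. Its constant coefficient is at most $\sqrt L$. For each support size $s=2,4,\dots,L$, at most one wavelet coefficient is nonzero, and its magnitude is at most $\sqrt s/2$. These magnitudes sum to at most $3\sqrt L$. Finally, $q\psi(\|x\|)$ is $q\rho$-Lipschitz. ∎

**Proof of Lemma 2.4.** Apply the first hypothesis to each increment $g_t$ or $\zeta_b$ in order, and telescope. Then apply the second hypothesis to the final sum, with $u$ the best comparator in hindsight. Bound $\langle\sum_b\zeta_b,u\rangle$ by $\|\sum_b\zeta_b\|_*$. Each term $\langle\nabla\Phi,\zeta_b\rangle$ has mean zero, because $\zeta_b$ is fresh and centered. Take expectations. ∎

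## C Deferred Proofs for Section 3

### C.1 Proof of Theorem 3.1

**Privacy.** The models are functions of the released sums $Y_j$. Consider two strategies that differ in round $t$, and condition on all releases made before that record arrives. This fixes both versions of $g_t$, and hence the one or two sums that contain them.

Given the same earlier releases, every other gradient is the same under both strategies. So at most two releases have different conditional laws. In each of them, the sum changes by at most $2C_j$. Lemma 2.1 and basic adaptive composition give $(\varepsilon,\delta)$-DP.

**Runtime.** Maintain running sums of the models and of each band. Band $j$ is updated $T/L_j$ times, and $w_t$ changes only once every $L_0$ rounds.

**Regret.** Rescale so that $G_k=D=1$. By convexity, it suffices to bound $\mathbb E\sup_u\sum_t\langle g_t,w_t-u\rangle$. Let $g_t^j=g_t$ if $g_t$ lies in band $j$, and $g_t^j=0$ otherwise. Write $Y_{j,t}$ and $m_{j,t}$ for the values used in round $t$, and define

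$$
R_j(u)=\sum_t\langle g_t^j,w_t-u\rangle,\qquad
A_j(u)=\frac1{L_j}\sum_t\big\langle Y_{j,t}+\beta_j(w_t-m_{j,t}),\,w_t-u\big\rangle .
$$

The optimality condition for the projection in line 1 gives

$$
\sum_{j=0}^JA_j(u)\le0\qquad\text{for all }u\in\mathcal W.\tag{4}
$$

We bound $R_j-A_j$ one band at a time. Fix $j$ and drop it from $L_j,C_j,\beta_j$. Put $N=T/L$ and $S=4\tau C$, and use the notation of Section 2.2. Let $H_b=\sum_{t\in B_b}g_t^j$. Let $\widetilde H_b=H_b+C\zeta_b$ be its release, with $\widetilde H_0=0$.

*Step 1: Moments.* For $j\ge1$, condition (3) gives

$$
\mathbb E\big[\|g_t^j\|\,\big|\,w_{\le t},z_{<t}\big]\le C_{j-1}^{1-k}=\frac{C_{j-1}}{2^{j-1}}\le\frac SL .\tag{5}
$$

For $j=0$, the left side is at most $1\le S/L$. Expand $(\sum_{t\in B_b}\|g_t^j\|)^2$ and use (5) together with $\|g_t^j\|\le C$. This yields $\mathbb E\|H_b\|^2\le S^2+CS\le2S^2$. Hence $\mathbb E\|\widetilde H_b\|^2\lesssim S^2$.

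*Step 2: A pathwise comparison.* By Lemma 2.2,

$$
A_j(u)\ge\sum_{b<N}\langle\widetilde H_b,\bar w_{b+1}-u\rangle+\frac\beta2\sum_bV_b-\frac\beta2 .
$$

On the other hand,

$$
R_j(u)=\sum_b\sum_{t\in B_b}\langle g_t^j,w_t-\bar w_{b-1}\rangle+\sum_b\langle H_b,\bar w_{b-1}-u\rangle .
$$

For $b<N$ we write

$$
\langle H_b,\bar w_{b-1}-u\rangle=\langle\widetilde H_b,\bar w_{b+1}-u\rangle+\langle\widetilde H_b,\bar w_{b-1}-\bar w_{b+1}\rangle-C\langle\zeta_b,\bar w_{b-1}-u\rangle .
$$

Combining the three displays gives

$$
\begin{aligned}
\sup_u\,[R_j(u)-A_j(u)]\le{}&\frac\beta2-\frac\beta2\sum_bV_b+\sum_b\sum_{t\in B_b}\|g_t^j\|\,\|w_t-\bar w_{b-1}\|\\
&+\sum_{b<N}\|\widetilde H_b\|\big(\sqrt{V_b}+\sqrt{V_{b+1}}\big)+\|H_N\|\\
&-C\sum_{b<N}\langle\zeta_b,\bar w_{b-1}-\bar w_0\rangle+C\Big\|\sum_{b<N}\zeta_b\Big\| .
\end{aligned}
$$

*Step 3: Expectations.* In the last line, the first term has mean zero and the second has mean $O(S\sqrt N)$. By (5) and Cauchy–Schwarz, the double sum has mean at most $S\sum_b\mathbb E\sqrt{V_b}$.

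Each $\sqrt{V_b}$ now occurs in at most three products. Bound each product by $x\sqrt{V_b}\le\frac\beta6V_b+\frac3{2\beta}x^2$. The negative term cancels all the $V_b$. Since $\beta=S\sqrt N/4$, we obtain

$$
\mathbb E\sup_u\,[R_j(u)-A_j(u)]\lesssim\beta+\frac{NS^2}\beta+S\sqrt N\lesssim S\sqrt N\lesssim\sqrt{\tau T}\,2^{j(1/k-1/2)} .
$$

*Step 4: Discarded gradients.* These contribute at most $TC_J^{1-k}=L_0C_J\lesssim\sqrt{\tau T}\,2^{J(1/k-1/2)}$ in expectation. Sum over $j$ and use (4). ∎

### C.2 Proof of Theorem 3.2

**Privacy.** The models are functions of the following releases in each window $B_b$:

$$
y_t=\sum_{s\in B_b,\ s<t}g_s+\sigma\xi_t\quad(t\in B_b),
\qquad\text{and}\qquad
\sum_{s\in B_b}g_s+\zeta_b .
$$

Given the earlier releases, a changed record affects only its own window. The window sum is $(\varepsilon/3,\delta/3)$-DP by Lemma 2.1.

In the Gaussian regime, the $y_t$ are $L$ Gaussian mechanisms with $\varepsilon_0=2\sqrt d/\sigma$. Fact 1.3 applies because $\sigma\ge C\tau\sqrt L$.

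In the pure regime, each release equals its noise plus a function of earlier releases. The joint density of the releases is therefore the noise density evaluated at the residuals. For a fixed sequence of releases, changing one record shifts a suffix of $\xi$ by a single vector of norm at most $2/\sigma$. By Lemma 2.3, this changes the log-density by at most $6d\rho\sqrt L/\sigma\le\varepsilon/3$.

**Regret.** In the pure regime, replacing all $\xi_t$ by independent Gaussians changes the law by at most $Te^{-d\rho^2/8}\le1/T$ in total variation. This changes the expected regret by $O(1)$, so we may assume Gaussian noise. Define

$$
\Psi(\theta)=\min_{w\in\mathcal W}\Big\{\langle\theta,w\rangle+\frac\sigma2\|w\|^2\Big\},
\qquad
\Phi(\theta)=\mathbb E\,\Psi(\theta+\sigma\xi).
$$

The gradient $\nabla\Psi(\theta)=\Pi_{\mathcal W}(-\theta/\sigma)$ is $1/\sigma$-Lipschitz, and so is $\nabla\Phi$. Moreover, $\Phi(\theta)\le\langle\theta,u\rangle+\sigma/2$ and $\Phi(0)\ge-\sigma$.

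Against a simultaneous adversary, $\xi_t$ is independent of $(\theta_t,g_t)$. Hence $\mathbb E\langle g_t,w_t\rangle=\mathbb E\langle g_t,\nabla\Phi(\theta_t)\rangle$. Lemma 2.4 with $K=3/2$ gives

$$
\mathrm{Reg}_T\lesssim\sigma+\frac{T+N\tau^2}\sigma+\tau\sqrt N\lesssim\sigma .\qquad∎
$$

### C.3 Proof of Theorem 3.3

Let $\Phi(\theta)=-\sigma\log\sum_ie^{-\theta_i/\sigma}$. It satisfies the two inequalities of Lemma 2.4 with $\|\cdot\|_*=\|\cdot\|_\infty$ and $K=\log d$. Its gradient is the distribution proportional to $e^{-\theta_i/\sigma}$. The injected noise is $\zeta^\infty$. Regret $2T$ is trivial, so we only need the other two terms of $\mathcal R$.

**Case $d>T$.** If $\log(1/\delta)\ge T$, then $\mathcal R=T$. Otherwise $\tau'=\sqrt{T\log(1/\delta)}/\varepsilon\ge\sqrt T$ and $\mathcal R\ge\min\{T,\tau'\}$.

Inject no noise, and sample from $\nabla\Phi(\theta_t)$ with $\sigma=C\tau'$. Changing one record changes each probability by a factor of at most $e^{4/\sigma}$. Fact 1.3 therefore gives privacy, and Lemma 2.4 gives regret $O(\tau'\log d)$.

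**Case $d\le T$: the bound $\sqrt{\tau T}$.** We may assume $\tau\le T$. Use windows of length $\lceil\tau\rceil$ and $\sigma=\sqrt{\tau T}$. Throughout each window, draw fresh samples from $\nabla\Phi$ evaluated at the sum of the earlier noisy window sums. Privacy follows from Lemma 2.1. Applying Lemma 2.4 with each window treated as one round gives regret $\widetilde O(\sqrt{\tau T})$.

**Case $d\le T$: the fourth-root bound.** Use windows of length $L=\lceil\sqrt{dT}\,\rceil$, so that $N\le2\sqrt{T/d}$. Set $\sigma=\sqrt T+\Gamma\tau(T/d)^{1/4}$, where $\Gamma$ is a sufficiently large polylogarithm of $dT$. By Lemmas 2.1 and 2.4, sampling from $\nabla\Phi(\theta_t)$ in every round has regret $\widetilde O(\sigma)$.

In the Gaussian regime this procedure is private. Treat the noisy window sums as released. A record then affects one such sum and at most $L$ draws. Each draw is $(4/\sigma)$-DP, and $\sqrt{L\log(1/\delta)}/\varepsilon\lesssim\tau(T/d)^{1/4}$, so Fact 1.3 applies.

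In the pure regime we simulate the draws by rejection sampling. Let $\rho=C\sqrt{\log(dT)}$ and $M=\lceil C\log T\rceil$.

1. Release the loss sum of every dyadic time interval, with independent Laplace noise of scale $C\tau\log T$ in each coordinate [DNPR10]. This is $(\varepsilon/3)$-DP. Together with the window sums, it yields public estimates $\hat\theta_t$. Except with probability $1/T$, they satisfy $\|\hat\theta_t-\theta_t\|_\infty\le\sigma$ for all $t$.
2. In each window, give each expert its own scalar noise sequence. Form it by concatenating independent sequences from Lemma 2.3, with $q=1$ and lengths $1,2,4,\dots$.
3. In round $t$, make up to $M$ trials. In a trial, propose $i$ with probability proportional to $e^{-\hat\theta_{t,i}/\sigma}$. Read $y=\theta_{t,i}+\sigma\xi/\rho$, where $\xi$ is the next unused entry of expert $i$'s sequence. Accept with probability $\min\{1,e^{-2-(y-\hat\theta_{t,i})/\sigma}\}$. Play the first accepted expert, or expert $1$ if none is accepted.

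*Privacy.* Fix the full transcript, including proposals, reads and acceptances. Changing one record shifts a suffix of each expert's sequence in one window, by at most $2\rho/\sigma$.

Suppose expert $i$ is read $n_i$ times in that window. The square roots of the lengths of the segments it touches sum to at most $4\sqrt{n_i}$. Lemma 2.3(2) also applies to a partly read segment: shift its unread entries too, and integrate them out. Since $\sum_in_i\le LM$, the log-density of the reads changes by at most

$$
\frac{24\rho^2}\sigma\sum_i\sqrt{n_i}\le\frac{24\rho^2\sqrt{dLM}}\sigma\le\frac\varepsilon3 .
$$

The last step uses $\sqrt{dL}\lesssim\varepsilon\tau(T/d)^{1/4}$. Adding the dyadic sums and the window sums gives $\varepsilon$-DP.

*Regret.* Only $O(dTM)$ noise entries can be touched. Replacing them by independent standard Gaussians costs at most $1/T$ in total variation.

Suppose $\hat\theta_t$ is accurate and $|\xi|\le\rho$ in each trial of round $t$. Then the exponent in the acceptance probability lies in $[-4,0]$. The accepted expert thus has probability proportional to

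$$
e^{-\hat\theta_{t,i}/\sigma}\,e^{-(\theta_{t,i}-\hat\theta_{t,i})/\sigma}=e^{-\theta_{t,i}/\sigma}.
$$

With probability $1-O(1/T)$, no trial of the round has $|\xi|>\rho$ and some trial accepts. The simulation therefore adds $O(1)$ to the bound of Lemma 2.4. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Lemma 4.2

Write $n=aL$ and $c=c_\gamma$, and recall that $\tau=\sqrt{d\lambda}/\varepsilon$. Once all signal variables and labels are fixed, the adversary is a strategy in the sense of Definition 1.2. Changing $v_j$ changes this strategy only in the $R_j$ rounds of the block that have label $j$.

**Case 1: $\lambda\ge180/\gamma^2$.** Take $c\le\gamma^2/36$. Let $\varphi_i(\mu)=\mathbb E[U_i\mid\mu]$, which is a polynomial in $\mu$. Differentiating the law of $(v_1,\dots,v_m)$ gives

$$
(1-\mu_i^2)\,\partial_i\varphi_i(\mu)=\sum_j\mathbb E[(v_{j,i}-\mu_i)U_i\mid\mu].
$$

Integrate by parts over $\mu_i\in[-1,1]$ and sum over $i$. This gives $2\,\mathbb E\langle\mu,U\rangle=\sum_j\mathbb E\langle v_j-\mu,U\rangle$. Hence

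$$
\mathbb E\langle\bar v,U\rangle=\Big(\frac12+\frac1m\Big)\sum_{j=1}^m\mathbb E\langle v_j-\mu,U\rangle.\tag{6}
$$

Let $X_j=\langle v_j-\mu,U\rangle/\|U\|$, with $X_j=0$ if $U=0$. Note that $X_j^2\le4d$.

Suppose the interaction is rerun with $v_j$ replaced by an independent copy given $\mu$. The resulting $U$ is independent of $v_j$ given $\mu$ and the labels. Hoeffding's inequality then bounds the probability of $X_j^2>y$ by $2e^{-y/2}$. By group privacy, the real interaction satisfies

$$
\Pr(X_j^2>y\mid R_j)\le2e^{\varepsilon R_j-y/2}+\delta R_je^{\varepsilon R_j}.
$$

Integrate over $y\in[0,4d]$, using the trivial bound $1$ for $y\le2\varepsilon R_j+2\log2$. This gives

$$
\mathbb EX_j^2\le2\varepsilon\,\mathbb ER_j+4+4d\delta\,\mathbb E[R_je^{\varepsilon R_j}].
$$

The variable $R_j$ is binomial with mean $r=n/m$, and $\varepsilon r\le c\lambda$. Its moment generating function gives

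$$
\mathbb E[R_je^{\varepsilon R_j}]\le3re^{2\varepsilon r}\le3e^{3c\lambda}/\varepsilon .
$$

Since $\delta e^{3c\lambda}\le\sqrt\delta\le\varepsilon/2d$, we obtain $\mathbb EX_j^2\le2c\lambda+10$. Now use (6), Cauchy–Schwarz and $m\le2\sqrt{d/\lambda}$:

$$
|\mathbb E\langle\bar v,U\rangle|\le\frac{3m}2\sqrt{(2c\lambda+10)\,\mathbb E\|U\|^2}
\le3\sqrt{2c+10/\lambda}\,\sqrt{d\,\mathbb E\|U\|^2}\le\gamma\sqrt{d\,\mathbb E\|U\|^2}.
$$

**Case 2: $\lambda<180/\gamma^2$.** Because $\log(1/\delta)\ge2\log(2d)$, we have $d\le d_\gamma$ for a constant $d_\gamma$. Thus $\tau\le d_\gamma/\varepsilon$.

Resample all of $(\mu,v_1,\dots,v_m)$. This changes the strategy in at most $n$ rounds on average. Each change moves the law of the models by at most $\varepsilon+\delta\le2\varepsilon$ in total variation. So the joint law of $(\bar v,w_{\le T})$ is within $2\varepsilon n$ of the product of its marginals.

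Let $\hat v=\mathbb E[\bar v\mid w_{\le T}]$. Under the product law, $\langle\bar v,\hat v\rangle$ has mean zero, and it is always bounded by $d$ in absolute value. Therefore

$$
\mathbb E\|\hat v\|^2=\mathbb E\langle\bar v,\hat v\rangle\le4\varepsilon nd\le\gamma^2d,
$$

provided that $c\le\gamma^2/(4d_\gamma)$. Finally, $\mathbb E\langle\bar v,U\rangle=\mathbb E\langle\hat v,U\rangle$, and Cauchy–Schwarz finishes the proof. ∎

### D.2 Proof of Proposition 4.3

Let $\beta=\kappa L=\gamma n\sqrt N$ and $e_t=q_t-r_b-h_t/\kappa$. A coordinate of $e_t$ is nonzero only where $h_t$ equals $\pm1$ with the same sign. Thus

$$
\langle h_t,q_t-r_b\rangle=\|h_t\|^2/\kappa+\|e_t\|_1 .
$$

**Step 1: The trader profits from movement.** For every $u\in[-1,1]^d$,

$$
\sum_{t\in B_b}\langle h_t,r_b-u\rangle=\frac\beta2\Big(\|r_{b+1}-u\|^2-\|r_b-u\|^2-\|r_{b+1}-r_b\|^2\Big).
$$

By Cauchy–Schwarz, $\frac\beta2\|r_{b+1}-r_b\|^2\le\frac1{2\kappa}\sum_{t\in B_b}\|h_t\|^2$. Summing over blocks gives, pathwise,

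$$
\sum_t\langle h_t,q_t-u\rangle\ge\sum_t\Big(\frac{\|h_t\|^2}{2\kappa}+\|e_t\|_1\Big)-\frac{\beta d}2 .\tag{7}
$$

For both adversaries, $\mathbb E\langle h_t,x_t\rangle=\mathbb E\langle h_t,q_t\rangle$.

**Step 2: Movement gains little on the signal.** The label $I_t$ is independent of $w_{\le t}$ and the vectors $v_j$ jointly. So $\mathbb E\langle s_t,x_t\rangle=a\,\mathbb E\langle\bar v,x_t\rangle$. Also, $r_b$ is independent of this block's $\bar v$, which has mean zero. Therefore, with all sums over $t\in B_b$,

$$
\sum_t\mathbb E\langle s_t,x_t\rangle=a\,\mathbb E\Big\langle\bar v,\ \sum_t(x_t-q_t)+\frac1\kappa\sum_th_t+\sum_te_t\Big\rangle .
$$

All three sums are bounded functions of the models. We bound their contributions in absolute value.

- The terms $x_t-q_t$ are martingale differences, or zero. By Lemma 4.2, they contribute at most $a\gamma\nu d\sqrt L$.
- By Lemma 4.2 and Cauchy–Schwarz, the second sum contributes at most
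$$
\frac{a\gamma}\kappa\Big(dL\sum_t\mathbb E\|h_t\|^2\Big)^{1/2}\le\frac1{2\kappa}\sum_t\mathbb E\|h_t\|^2+\frac{\gamma^2n^2d}{2\beta}.
$$
- Since $a\|\bar v\|_\infty\le1$, the third sum contributes at most $\sum_t\mathbb E\|e_t\|_1$.

Sum over blocks and add (7). The terms involving $h_t$ and $e_t$ cancel. Let $Z=\sum_ts_t$. For any random comparator $u\in[-1,1]^d$,

$$
\frac2d\,\mathbb E\sum_t\langle g_t,x_t-u\rangle
\ge-\frac{\mathbb E\langle Z,u\rangle}d-\frac\beta2-\frac{\gamma^2n^2N}{2\beta}-\frac{\gamma\nu nN}{\sqrt L}
\ge-\frac{\mathbb E\langle Z,u\rangle}d-2\gamma n\sqrt N .\tag{8}
$$

**Step 3: The comparator gains on the signal.** Pair up the coordinates. On a pair $(i,i')$, set $u_i=-u_{i'}=-\mathrm{sign}(Z_i-Z_{i'})$. Put $u_d=0$ if $d$ is odd. Then $u/\sqrt d$ lies in the unit ball, and $(u+\mathbf 1)/d$ lies in the simplex.

Let $\mu^b$ be the vector $\mu$ of block $b$. Apply Jensen's inequality, conditioning on the signs of $\mu_i^1,\dots,\mu_i^N$, and then Khintchine's inequality:

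$$
\mathbb E|Z_i-Z_{i'}|\ge\frac n2\,\mathbb E\Big|\sum_b\mathrm{sign}(\mu_i^b)\Big|\ge\frac{n\sqrt N}3 .
$$

For $d\ge2$ we have $\lfloor d/2\rfloor\ge d/3$, so $-\mathbb E\langle Z,u\rangle/d\ge n\sqrt N/9$. On the one-dimensional ball, $u=-\mathrm{sign}(Z)$ gives the same bound. With $\gamma=1/36$, inequality (8) gives $\mathrm{Reg}_T\ge n\sqrt N/36$. ∎

### D.3 Proof of Theorem 4.1

By scaling, take the unit ball and $G=G_k=1$. Let $\gamma=1/36$, and suppose $\nu^2\le T$. Choose

$$
L=\min\big\{T,\ \lceil\max\{\tau,\nu\sqrt T\}\rceil\big\},\qquad N=\lfloor T/L\rfloor,\qquad n=c_\gamma\min\{\tau,L\}.
$$

Then $a=n/L\le1$. Also $L\ge\nu\sqrt T$, which implies $L\ge\nu^2N$. Proposition 4.3 yields

$$
\mathrm{Reg}_T\gtrsim\min\{\tau,L\}\sqrt{T/L}\gtrsim\min\big\{T,\ \sqrt{\tau T},\ \tau(T/\nu^2)^{1/4}\big\},\tag{9}
$$

where the last entry is omitted if $\nu=0$.

**Part (a), $k\ge2$.** Apply (9) with $\nu=0$. All gradients have norm at most $1$.

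**Part (a), $1<k<2$.** Use one block of length $T$, no trader, $n=c_\gamma\min\{\tau,T\}$ and $a=n/T$. Let the loss vector be $a^{-1/k}s_t/\sqrt d$, which satisfies (3).

Apply Lemma 4.2 with $U=\sum_tw_t$, which has norm at most $T$. The learner's expected loss is at least $-\gamma na^{-1/k}$. By Jensen's inequality, the best comparator has expected loss at most $-na^{-1/k}\,\mathbb E\|\mu\|/\sqrt d\le-na^{-1/k}/2$. So the regret is at least $n^{1-1/k}T^{1/k}/4$.

**Part (b).** We have $\mathbb E\|x_t-q_t\|^2\le\mathbb E\|x_t\|^2\le d$, so (9) applies with $\nu=1$. Independent random signs force regret $\Omega(\sqrt T)$ even without privacy. Take the better of the two adversaries.

**Part (c).** If $d>T$, give experts $T,\dots,d$ identical losses and merge their weights. This produces a private learner for $d'$ experts, so we may assume $d=d'\le T$. Then $\mathbb E\|x_t-q_t\|^2\le d^2\,\mathbb E\|w_t\|^2\le d^2$, and (9) applies with $\nu^2=d$. Combine it with the $\Omega(\sqrt T)$ bound as in part (b). ∎
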